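\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\title{Improved Bilevel Model without Convexity:\\ Optimal Convergence Rates for Sequential Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the inner problem of a bilevel program has many solutions, it is natural to select the one that is best for the outer problem. Li, Gu and Huang approximate the resulting objective $f$ by a function $f_K$, obtained from $K$ steps of sequential averaging. They prove that $\min f_K\to\min f$ when the inner function is convex and the outer function is strongly convex. We prove this theorem for the same iteration without convexity at either level, and we determine its optimal rate. Suppose that the inner function satisfies a Polyak--{\L}ojasiewicz inequality and that the outer function has {\L}ojasiewicz exponent $\theta\in[1/2,1)$ on the inner solution set. Then suitable averaging weights give $\sup|f_K-f|=O(K^{-1/(3\theta-1)})$, and no choice of weights does better. For $\theta=1/2$, the hyper-gradient computed by automatic differentiation also converges uniformly, at the optimal rate $K^{-2}$. Neither the inner solution nor the selected solution has to be unique.
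\end{abstract}

\section{Introduction}
Hyper-parameter optimization and meta-learning lead to bilevel programs, in which an outer function $g$ is evaluated at a minimizer of an inner function $h$ \cite{franceschi}. For an over-parameterized model these minimizers form a continuum. Li, Gu and Huang \cite{li} choose the minimizer with the lowest outer value. They approximate it by $K$ steps of the sequential averaging method BiG-SAM \cite{sabach}, and differentiate through these steps. Their main result, Theorem~1 of \cite{li}, says that the minimum and the minimizers of the approximate objective $f_K$ converge to those of the exact objective $f$.

That theorem needs convexity at both levels and gives no rate. It also does not control $\nabla f_K$, which is what the outer loop uses. We address these three points without changing the form of the iteration. Our contributions are the following.
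\begin{enumerate}[label=(\roman*)]
\item We prove convergence of the minimum and the minimizers for nonconvex $g$ and $h$. Under a {\L}ojasiewicz inequality with exponent $\theta$, we obtain the uniform rate $K^{-1/(3\theta-1)}$ (Theorem~\ref{th:value}).
\item For $\theta=1/2$ we prove $\sup\|\nabla f_K-\nabla f\|=O(K^{-2})$ (Theorem~\ref{th:grad}). As a result, the outer loop finds approximate stationary points of $f$ itself.
\item We show that both rates are optimal over all averaging weights, including non-monotone weights that depend on $K$ (Theorem~\ref{th:lower}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:model} recalls the model and specifies the weights. Section~\ref{sec:ta} states the results and proves the lower bound, and Section~\ref{sec:c} discusses their limits. The remaining proofs are in the appendix.

\paragraph{Notations.} We write $\nabla_1$ and $\nabla_2$ for gradients in the inner variable $\omega\in\R^n$ and the outer variable $\lambda\in\R^m$. Thus $\nabla_{11}h$ is $n\times n$ and $\nabla_{12}h$ is $n\times m$. Norms are Euclidean or spectral, and $A^\dagger$ is the pseudoinverse. Constants $C$ and $O(\cdot)$ terms are uniform in $\lambda$, $k$ and $K$. We omit $\lambda$ when it is fixed.

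\section{Related Work}\label{sec:rw}
Convergence of $\min f_K$ was proved by Franceschi et al.\ \cite{franceschi} for a unique inner solution, and by \cite{li} and Liu et al.\ \cite{liu20} for sequential averaging. The closest later result is that of Liu et al.\ \cite{liu22}. It needs only convexity of $g(\cdot,\lambda)$ and $h(\cdot,\lambda)$ in place of the curvature assumptions of \cite{li}. Its conclusion is qualitative, and its statement on stationary points assumes that $h(\cdot,\lambda)$ is strongly convex. The method of \cite{liu21} allows a nonconvex inner function, but it turns the initial point into an additional outer variable. Unrolled gradient descent on a nonconvex $h$, without outer steps, is studied in \cite{arbel,bolte}.

For fixed $\lambda$, Song, Shi and Jiang \cite{song} give sharp bounds for Tikhonov regularization. For strongly convex $g$ and convex $h$ with quadratic growth, these translate into a two-sided outer error $\tilde O(K^{-2})$ after $K$ accelerated steps. We reach $O(K^{-2})$ without convexity or momentum, and for the hyper-gradient too.

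Other algorithms have been analyzed under a Polyak--{\L}ojasiewicz (PL) condition on $h$. The penalty methods of \cite{kwon,chen} assume that $h+\epsilon g$ is PL uniformly in small $\epsilon$. This already fails for $h=y^2$ and $g=x^2$, where $\omega=(x,y)$. Clarke stationarity is treated in \cite{so,yang}. Masiha et al.\ \cite{masiha} prove the pseudoinverse formula \eqref{eq:formula} below when the selected solution is unique. They find that solution by sampling. This needs no condition on the critical points of $g$ along the solution manifold, but its cost is exponential in the dimension of the manifold. These works do not concern the unrolled function $f_K$.

Several of our tools are borrowed. Following an iteration through the limit map of the gradient dynamics goes back to \cite{falconer,katzenberger}; see also \cite{lwa}. Boursier, Pesme and Dragomir \cite{boursier} show that gradient flow with small weight decay follows a Riemannian gradient flow on the set of minimizers, which is the picture behind Lemma~\ref{lem:traj}. The geometry of smooth PL functions is described in \cite{rebjock}, and our length estimate adapts the {\L}ojasiewicz argument of \cite{absil}. The cancellation in Theorem~\ref{th:grad} is analogous to the super-efficiency of automatic differentiation found in \cite{ablin}.

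\section{Improved Bilevel Model}\label{sec:model}
\subsection{Bilevel Programming Formulation}
The model of \cite{li}, also known as the optimistic bilevel program, is
\[
\min_{\lambda\in\Lambda}f(\lambda),\qquad
f(\lambda)=\inf_{\omega\in\Omega^*_\lambda}g(\omega,\lambda),\qquad
\Omega^*_\lambda=\arg\min_{\omega\in\R^n}h(\omega,\lambda).
\]
We let $\omega$ range over $\R^n$, since the algorithm of \cite{li} contains no projection.

\subsection{Proposed Weights}
Given $\omega_0$, step sizes $t,s>0$ and weights $\alpha_k\in[0,1]$, Algorithm~1 of \cite{li} computes
\begin{equation}\label{eq:sam}
\omega_{k+1}=\omega_k-t\alpha_{k+1}\nabla_1h(\omega_k,\lambda)-s(1-\alpha_{k+1})\nabla_1g(\omega_k,\lambda).
\end{equation}
Its output after $K$ steps is $\hat\omega_\lambda$, and $f_K(\lambda)=g(\hat\omega_\lambda,\lambda)$. For parameters $\theta\in[1/2,1)$, $\sigma>0$ and an integer $k_0$, we use
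\begin{equation}\label{eq:weights}
1-\alpha_{k+1}=\begin{cases}\gamma_k/s,&k_0\le k<\lfloor K/2\rfloor,\\0,&\text{otherwise},\end{cases}
\qquad \gamma_k=\frac3\sigma\,k^{-\nu},\qquad \nu=\frac{\theta}{3\theta-1}\in\Big(\frac12,1\Big].
\end{equation}
The first $k_0$ steps approach $\Omega^*_\lambda$. The middle steps move along it and decrease $g$. The last half removes the offset from $\Omega^*_\lambda$ caused by the outer gradient.

For convex $\Lambda$, the outer loop is Algorithm~2 of \cite{li} followed by the projection onto $\Lambda$:
\begin{equation}\label{eq:outer}
\lambda_{i+1}=\Pi_\Lambda\big(\lambda_i-\eta\nabla f_K(\lambda_i)\big),\qquad\lambda_0\in\Lambda .
\end{equation}

\paragraph{Complexity Analysis.} One evaluation of $\nabla f_K$ in reverse mode takes $O(K)$ gradients and products of second derivatives with vectors. By Corollary~\ref{cor} below, for $\theta=1/2$ an $\epsilon$-stationary point of $f$ is reached with $K=O(\epsilon^{-1/2})$ and $O(\epsilon^{-2})$ outer steps.

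\section{Theoretical Analysis}\label{sec:ta}
Let $\Lambda$ be compact and let $U\supseteq\Lambda$ be bounded. The choice $U=\Lambda$ is allowed unless $U$ is said to be open. We first assume the following.
\begin{enumerate}[label=(\roman*)]
\item $g$ is $C^2$ and $h$ is $C^3$ on $\R^n\times\R^m$.
\item There are $L_h\ge\mu>0$ and $c_h>0$, with $t\le1/L_h$, such that the following holds for all $\lambda\in U$. The function $h(\cdot,\lambda)$ has an $L_h$-Lipschitz gradient and a finite infimum $h^*(\lambda)$. The set $\cD_\lambda=\{\omega:h(\omega,\lambda)-h^*(\lambda)\le c_h\}$ contains $\omega_0$, and $\|\nabla_1h\|^2\ge2\mu(h-h^*)$ on it.
\end{enumerate}
Put $G(z)=z-t\nabla_1h(z)$, $r=\sqrt{h-h^*}$ and $q=e^{-t\mu/2}$. The descent lemma gives $\|\nabla_1h\|\le\sqrt{2L_h}\,r$, so $r$ is $\sqrt{L_h}$-Lipschitz. It also gives $r(Gz)\le q\,r(z)$ on $\cD_\lambda$. Summing the step lengths shows that $G^iz$ converges to a point $R(z)=R_\lambda(z)$ of $\Omega^*_\lambda$, and that
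\begin{equation}\label{eq:R}
R(Gz)=R(z),\qquad \|G^iz-R(z)\|\le Cq^ir(z)\le C'q^i\|\nabla_1h(z)\|\qquad(z\in\cD_\lambda,\ i\ge0).
\end{equation}
For $x\in\Omega^*_\lambda$, let $H_x=\nabla_{11}h(x,\lambda)$ and $B_x=\nabla_{12}h(x,\lambda)$, and let $P_x$ be the orthogonal projector onto $\ker H_x$. Define
\[
p(x,\lambda)=P_x\nabla_1g(x,\lambda),\qquad v_x=-H_x^\dagger\nabla_1g(x,\lambda),\qquad F(x,\lambda)=\nabla_2g(x,\lambda)+B_x^\top v_x .
\]
The vector $p$ is the gradient of $g$ along $\Omega^*_\lambda$. On the outer function we assume (iii) and one of (iv), (iv$'$).
\begin{enumerate}
\item[(iii)] For some $c_g<\infty$, we have $\sup_{\lambda\in U}[g(R_\lambda(\omega_0),\lambda)-f(\lambda)]<c_g$. We write $\cS_\lambda=\{x\in\Omega^*_\lambda:g(x,\lambda)-f(\lambda)\le c_g\}$.
\item[(iv)] $\|p(x,\lambda)\|^2\ge2\sigma\,(g(x,\lambda)-f(\lambda))^{2\theta}$ for all $\lambda\in U$ and $x\in\cS_\lambda$, with $\sigma,\theta$ as in \eqref{eq:weights}.
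\item[(iv$'$)] The set $\bigcup_{\lambda\in U}\cS_\lambda$ is bounded. For \emph{one} $\lambda^*\in\arg\min_\Lambda f$, every $x\in\cS_{\lambda^*}$ with $p(x,\lambda^*)=0$ satisfies $g(x,\lambda^*)=f(\lambda^*)$.
\end{enumerate}
Under (iv$'$), any $\sigma$ and $\theta$ may be used in \eqref{eq:weights}. Some condition on critical points is necessary, because for constant $h$ the iteration is gradient descent on $g$.

For data as smooth as in (i), the curvature assumptions of \cite{li}, read on $\R^n$, are a special case with $\theta=1/2$. There $g(\cdot,\lambda)$ is strongly convex, and $h(\cdot,\lambda)$ is convex with a uniformly positive definite Hessian off $\Omega^*_\lambda$. By continuity, any boundary point of $\Omega^*_\lambda$ is an isolated minimizer. Hence $h(\cdot,\lambda)$ is strongly convex or constant, and (ii)--(iv) hold in both cases.

Our assumptions also allow curved solution sets. For example, let $h=(\|\omega\|^2-1)^2$ on a large ball, continued as a smooth, radially increasing function with bounded Hessian. Let $g=\langle a(\lambda),\omega\rangle$ with $a$ smooth, $\|a(\lambda)\|=\|\omega_0\|=1$ and $\sup_U\langle a(\lambda),\omega_0\rangle<1$. Then $\|p\|^2=(g-f)(2-(g-f))$, and (i)--(iv) hold with $\theta=1/2$.

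We begin with the geometry of the graph $\Gamma=\{(x,\lambda):\lambda\in U,\ x\in\Omega^*_\lambda\}$.

\begin{proposition}\label{prop}
Under (i) and (ii), $h^*$ is uniformly continuous on $U$, and $\Gamma$ is closed in $\R^n\times U$. The following statements hold uniformly on bounded sets.
\begin{enumerate}[label=(\alph*)]
\item The spectrum of $H_x$ lies in $\{0\}\cup[\mu,L_h]$. The maps $P_x$, $H_x^\dagger$ and $p$ are Lipschitz on $\Gamma$. If $U$ is open, then $P_xB_x=0$.
\item If $r(z)$ and $\|u\|$ are small, then $R(z+u)=R(z)+P_{R(z)}u+O\big(\|u\|(\|u\|+r(z))\big)$.
\item For $(x,\lambda),(y,\lambda')\in\Gamma$,
\[
g(y,\lambda')-g(x,\lambda)=\langle p(x,\lambda),y-x\rangle+\langle F(x,\lambda),\lambda'-\lambda\rangle+O(\|y-x\|^2+\|\lambda'-\lambda\|^2).
\]
\end{enumerate}
\end{proposition}

In the next lemma and in the appendix, $\omega_k$ denotes the sequence \eqref{eq:sam} with $\alpha_{k+1}=1$ for $k<k_0$ and $1-\alpha_{k+1}=\gamma_k/s$ for \emph{all} $k\ge k_0$. This sequence does not depend on $K$, and
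\begin{equation}\label{eq:output}
\hat\omega_\lambda=G^{K-k}(\omega_k)\qquad\text{for }k=\lfloor K/2\rfloor .
\end{equation}
Put $x_k=R(\omega_k)$, $p_k=p(x_k)$ and $\Delta_k=g(x_k)-f\ge0$. The points $x_k$ perform an inexact gradient descent on $\Omega^*_\lambda$.

\begin{lemma}\label{lem:traj}
Assume (i)--(iii) and either (iv) or (iv$'$), and let $k_0$ be large enough. Then $\omega_k$ and $x_k$ are well defined and bounded, uniformly in $\lambda\in U$, and $x_k\in\cS_\lambda$. There is $D>0$ such that, for $k\ge k_0$,
\begin{equation}\label{eq:traj}
r(\omega_k)\le D\gamma_k,\qquad
\|x_{k+1}-x_k+\gamma_kp_k\|\le D\gamma_k^2,\qquad
\Delta_{k+1}\le\Delta_k-\tfrac12\gamma_k\|p_k\|^2+D\gamma_k^3 .
\end{equation}
\end{lemma}

From now on we fix such a $k_0\ge3$ and take $K\ge2k_0$. The first theorem extends Theorem~1 of \cite{li}.

\begin{theorem}\label{th:value}
Assume (i)--(iii) and either (iv) or (iv$'$). With the weights \eqref{eq:weights}, as $K\to\infty$:
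\begin{enumerate}[label=(\alph*)]
\item $\min_\Lambda f_K\to\min_\Lambda f$;
\item every accumulation point of a sequence $\lambda_K\in\arg\min_\Lambda f_K$ lies in $\arg\min_\Lambda f$;
\item under (iv), $\;|\min_\Lambda f_K-\min_\Lambda f|\le\sup_U|f_K-f|\le CK^{-1/(3\theta-1)}$.
\end{enumerate}
\end{theorem}

The exponent $\nu$ in \eqref{eq:weights} balances the decrease $\gamma_k\Delta_k^{2\theta}$ against the error $\gamma_k^3$ in \eqref{eq:traj}. We next turn to the hyper-gradient.

\begin{theorem}\label{th:grad}
Assume (i)--(iv) with $\theta=1/2$. Let $U$ be open, $g\in C^3$ and $h\in C^4$. Then $x_k$ converges to a point $x^*=x^*(\lambda)$ of $\Omega^*_\lambda$ with $g(x^*,\lambda)=f(\lambda)$. The function $f$ is $C^1$ on $U$, with
\begin{equation}\label{eq:formula}
\nabla f(\lambda)=F(x^*,\lambda)=\nabla_2g(x^*,\lambda)-B_{x^*}^\top H_{x^*}^\dagger\nabla_1g(x^*,\lambda),
\end{equation}
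and
\[
\sup_U\|\nabla f_K-\nabla f\|\le CK^{-2}.
\]
\end{theorem}

The computed point is within $O(1/K)$ of $x^*$, so substituting it into \eqref{eq:formula} would give only the bound $O(1/K)$. The extra order arises because the Jacobian of the iteration approximately solves the linearized optimality conditions of the selection problem.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:grad}, let $\Lambda$ be convex.
\begin{enumerate}[label=(\alph*)]
\item For every small enough fixed $\eta>0$, the iterates \eqref{eq:outer} satisfy
\[
\min_{i<T}\ \eta^{-1}\big\|\lambda_i-\Pi_\Lambda(\lambda_i-\eta\nabla f(\lambda_i))\big\|\le C\,(T^{-1/2}+K^{-2}).
\]
\item Suppose that $f-\min_\Lambda f\ge c\,\mathrm{dist}(\cdot,\arg\min_\Lambda f)^2$ on $\Lambda$ for some $c>0$. Then every minimizer of $f_K$ on $\Lambda$ is within $CK^{-2}$ of $\arg\min_\Lambda f$.
\end{enumerate}
\end{corollary}

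Finally, we show that the two rates cannot be improved. We allow the more general iteration
\begin{equation}\label{eq:general}
\omega_{k+1}=\omega_k-t_k\nabla_1h(\omega_k,\lambda)-s_k\nabla_1g(\omega_k,\lambda),\qquad t_k\in[0,t],\quad s_k\in[0,s],
\end{equation}
with $f_K(\lambda)=g(\omega_K,\lambda)$. It includes \eqref{eq:sam} with arbitrary weights, and the unconstrained form of the scheme in \cite{liu22}.

\begin{theorem}\label{th:lower}
Let $\theta\in[1/2,1)$ and $t,s>0$. There is a problem with $n=2$ and $\Lambda=[0,1]^2$ that satisfies (i)--(iv) with exponent $\theta$, $L_h=1/t$ and $U$ open, and has the following property. There are $\lambda',\lambda''\in\Lambda$ and $c>0$ such that, for every $K\ge1$ and all numbers $t_k,s_k$ as in \eqref{eq:general},
\[
\max_{\lambda\in\{\lambda',\lambda''\}}|f_K(\lambda)-f(\lambda)|\ge cK^{-1/(3\theta-1)},\qquad
\max_\Lambda\|\nabla f_K-\nabla f\|\ge cK^{-1/(3\theta-1)} .
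\]
For $\theta=1/2$, the data are real analytic and $g(\cdot,\lambda)$ is strongly convex.
\end{theorem}

Freezing $\lambda$ at $\lambda'$ or at $\lambda''$ gives two fixed problems. For any steps, one of them has $|\min f_K-\min f|\ge cK^{-1/(3\theta-1)}$. So the rate for the minimum is optimal as well.

\begin{proof}
Let $b=1/(1-\theta)\ge2$, so that $1/(3\theta-1)=b/(2b-3)$. After rescaling $h$ and $g$, we may assume $t=1/2$ and $s=2^{-b}$. Write $\omega=(x,y)$ and $u=x+\lambda_1$. Take $\omega_0=0$, $U=(-1,2)^2$ and
\[
g=\frac{|u|^b}{b}+\frac{(y-\lambda_2)^2}{2},\qquad
h=\frac{y^2}{2}+\frac{\lambda_1}{8}(1-\sin u)(1-\cos y).
\]
For $\lambda\in U$ we have $y^2/4\le h\le3y^2/4$, $|\partial_yh|\ge|y|/2$ and $\|\nabla_{11}h\|\le2$. So (ii) holds with $\mu=1/6$, and $\Omega^*_\lambda=\{y=0\}$. Moreover $f=\lambda_2^2/2$, and $\|p\|^2=|u|^{2b-2}=(b(g-f))^{2\theta}$ on $\Omega^*_\lambda$. Thus (iii) and (iv) hold. Let $e=f_K-f$, $\lambda'=(1,1)$ and $\lambda''=(0,1)$.

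\emph{Reduction to one trajectory.} At $\lambda'$ we have $u_0=1$ and $y_0=0$. While $u_k>0$,
\begin{align*}
u_{k+1}&=u_k-s_ku_k^{b-1}+\tfrac18t_k\cos u_k\,(1-\cos y_k),\\
y_{k+1}&=y_k+s_k(1-y_k)-t_k\big[y_k+\tfrac18(1-\sin u_k)\sin y_k\big].
\end{align*}
For $y_k\in[0,1]$, the square bracket lies in $[y_k,5y_k/4]$. By induction,
\[
0<u_k\le\pi/2,\qquad0\le y_k\le1,\qquad u_{k+1}\ge\tfrac34u_k,\qquad y_{k+1}\ge\tfrac38y_k .
\]
At $\lambda''$ the first coordinate stays zero, and the second obeys $\bar y_{k+1}=(1-s_k-t_k)\bar y_k+s_k$. Hence $y_k\le\bar y_k\le1$. It follows that
\begin{equation}\label{eq:two}
|e(\lambda'')|=\tfrac12\bar y_K(2-\bar y_K)\ge\tfrac12y_K,\qquad e(\lambda')-e(\lambda'')\ge u_K^b/b .
\end{equation}
Put $d=8u_K$. If $y_K>1/16$ or $d>10^{-5}$, then \eqref{eq:two} gives a constant lower bound. We assume that neither holds.

\emph{The final stretch.} Let $j$ be the last index up to $K$ with $u_j\ge d$ or $y_j\ge1/2$. It exists because $u_0=1$, and $j<K$. For $j<l\le K$, define the sums over $j<k<l$
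\[
A=\sum s_k,\qquad B=\sum t_ky_k,\qquad Q=\sum t_ky_k^2 .
\]
For these $k$ we have $u_k<d$, $y_k<1/2$, $\cos u_k\ge1/2$ and $1-\cos y_k\ge y_k^2/3$. Summing the recursions gives
\begin{equation}\label{eq:sums}
u_l-u_{j+1}\ge Q/48-d^{b-1}A,\qquad y_l-y_{j+1}\ge A/2-5B/4 .
\end{equation}

Suppose that $y_j\ge1/2$, so that $y_{j+1}\ge3/16$. Let $l$ be the first index after $j$ with $y_l\le1/16$. Then $Q\ge B/16$. The second inequality of \eqref{eq:sums} gives $B\ge1/10$ and $A\le5B/2$. The first now gives $u_l\ge B(1/768-5d/2)>10^{-4}$, which contradicts $u_l<d$.

Therefore $u_j\ge d$ and $u_{j+1}\ge3d/4$. Take $l=K$ in \eqref{eq:sums}. The first inequality gives
\[
d^{b-1}A\ge5d/8+Q/48,
\]
so $A\ge\frac58d^{2-b}\ge\frac58$. The second gives $5B/4\ge A/2-1/16\ge2A/5$, so $B\ge A/4$. By the Cauchy--Schwarz inequality, $Q\ge2B^2/K\ge A^2/(8K)$. Hence
\[
d^{b-1}\ge\frac{A}{384K}\ge\frac{d^{2-b}}{615K},\qquad\text{that is,}\qquad 8u_K\ge(615K)^{-1/(2b-3)} .
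\]
With \eqref{eq:two}, this proves the bound on values.

At $\lambda=(0,0)$ the iterates stay at $0$, so $e(0,0)=0$. The mean value theorem now gives the bound on gradients, after decreasing $c$.
\end{proof}

\section{Conclusion}\label{sec:c}
The convergence theorem of \cite{li} holds without convexity. Its optimal rate over all averaging weights is $K^{-1/(3\theta-1)}$, and for $\theta=1/2$ the hyper-gradients converge at the same rate as the values.

These results have limits. We use more derivatives than \cite{li}, and we assume a PL inequality that the qualitative convex theorem of \cite{liu22} does not need. The lower bound concerns iterations of the form \eqref{eq:general} and uses a nonconvex $h$; faster schedules are known for quadratic consensus constraints \cite{berahas}. We do not know whether the hyper-gradients converge uniformly when $\theta>1/2$.

\appendix
\section{Proof of Theorems}
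We use two standard recursions. Let $a_k\ge0$ and $0<\rho\le2$. If one of the inequalities
\begin{equation}\label{eq:rec}
a_{k+1}\le q\,a_k+Ck^{-\rho},\qquad\quad a_{k+1}\le(1-3/k)\,a_k+Ck^{-1-\rho}
\end{equation}
holds for all large $k$, then $a_k=O(k^{-\rho})$. For the first, sum the geometric series. For the second, which is Chung's lemma, use induction and $(1-2/k)k^{-\rho}\le(k+1)^{-\rho}$.

\subsection{Proof of Proposition~\ref{prop}}
The functions $\lambda\mapsto h(G^i\omega_0,\lambda)$ are continuous on $\R^m$. On the bounded set $U$ they are within $c_hq^{2i}$ of $h^*$. So $h^*$ is uniformly continuous on $U$, and $\Gamma$ is closed in $\R^n\times U$. It also follows that $z\in\cD_{\lambda'}$ whenever $\lambda'\in U$ and $(z,\lambda')$ is close enough to a given bounded part of $\Gamma$. We may therefore use \eqref{eq:R} at all such points.

(a) At a minimizer, $0\preceq H_x\preceq L_hI$. Let $\xi$ be a unit eigenvector with eigenvalue $a$. The PL inequality at $x+\tau\xi$ reads $a^2\tau^2\ge\mu a\tau^2+O(|\tau|^3)$. Hence $a=0$ or $a\ge\mu$.

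Consequently $P_x$ and $H_x^\dagger$ have the form $\psi(H_x)$ for fixed Lipschitz functions $\psi:\R\to\R$. For symmetric matrices, $\|\psi(A)-\psi(A')\|_F\le\mathrm{Lip}(\psi)\|A-A'\|_F$. This gives the Lipschitz claims.

Now let $U$ be open, $e\in\R^m$ and $y=R_{\lambda+\tau e}(x)$. By \eqref{eq:R}, $y-x=O(\tau)$. Thus
\[
0=\nabla_1h(y,\lambda+\tau e)=H_x(y-x)+\tau B_xe+O(\tau^2).
\]
Applying $P_x$ and letting $\tau\to0$ gives $P_xB_xe=0$.

(b) Let $z'$ lie on the segment $[z,z+u]$. Then $r(z')\le C(r(z)+\|u\|)$, so $z'\in\cD_\lambda$. By \eqref{eq:R}, also $\|R(z')-R(z)\|\le C(r(z)+\|u\|)$.

The Jacobian $DG^N(z')$ is the product of the matrices $I-t\nabla_{11}h(G^iz')$, $0\le i<N$. The $i$-th factor is within $Cq^ir(z')$ of $A=I-tH_{R(z')}$, and $\|A\|\le1$. Therefore
\[
\|DG^N(z')-A^N\|\le\prod_{i\ge0}\big(1+Cq^ir(z')\big)-1\le C'r(z').
\]
By (a), $\|A^N-P_{R(z')}\|\le q^{2N}$, and so $\|DG^N(z')-P_{R(z)}\|\le C(r(z)+\|u\|)+q^{2N}$. Integrate along the segment and let $N\to\infty$.

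(c) Keep $v_x$ fixed and consider the Lagrangian
\[
\ell_x(\omega,\lambda')=g(\omega,\lambda')+\langle v_x,\nabla_1h(\omega,\lambda')\rangle .
\]
It equals $g$ on $\Gamma$, and its second derivatives are bounded on bounded sets. At $(x,\lambda)$ we have $\nabla_1\ell_x=p$ and $\nabla_2\ell_x=F$. Taylor's formula gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:traj}}
We first fix a closed ball $\mathcal B$ centered at $\omega_0$. Under (iv$'$), let it contain every $\cS_\lambda$. Under (iv), let its radius be
\[
\sup_{\lambda\in U}\|R_\lambda(\omega_0)-\omega_0\|+\sqrt{2/\sigma}\,\frac{c_g^{1-\theta}}{1-\theta}+1,
\]
which is finite by \eqref{eq:R}. Let $\mathcal B'$ be the concentric ball whose radius is larger by one. All constants in this proof refer to $\mathcal B'$ and \emph{do not depend on $k_0$}. Let $M$ bound $\|(t/s)\nabla_1h-\nabla_1g\|$ on $\mathcal B'\times U$, and put $D_0=1+2\sqrt{L_h}M/(1-q)$.

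We prove by induction on $k\ge k_0$ that
\begin{equation}\label{eq:ind}
r(\omega_k)\le D_0\gamma_k,\qquad x_k\in\mathcal B\cap\cS_\lambda .
\end{equation}
For large $k_0$ this holds at $k=k_0$, because $r(\omega_{k_0})\le q^{k_0}\sqrt{c_h}$ and $x_{k_0}=R(\omega_0)$. Suppose that it holds up to $k$.

\emph{Distance to the solution set.} Write
\[
\omega_{k+1}=G\omega_k+u_k,\qquad u_k=\gamma_k\big((t/s)\nabla_1h-\nabla_1g\big)(\omega_k).
\]
By \eqref{eq:R}, $\|\omega_k-x_k\|\le C\gamma_k$. For large $k_0$ we thus have $\omega_k\in\mathcal B'$ and $\|u_k\|\le M\gamma_k$, and
\[
r(\omega_{k+1})\le\big(qD_0+\sqrt{L_h}M\big)\gamma_k\le\tfrac{1+q}{2}D_0\gamma_k\le D_0\gamma_{k+1}.
\]
In particular $\omega_{k+1}\in\cD_\lambda$. The points $G\omega_k$, $\omega_{k+1}$ and $x_{k+1}$ are within $C\gamma_k$ of $x_k$, so they lie in $\mathcal B'$.

\emph{Descent.} We have $u_k=-\gamma_k\nabla_1g(x_k)+O(\gamma_k^2)$ and $R(G\omega_k)=x_k$. Proposition~\ref{prop}(b) gives
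\[
x_{k+1}=x_k-\gamma_k(p_k+\varepsilon_k),\qquad\|\varepsilon_k\|\le C\gamma_k .
\]
Take $k_0$ so large that $\gamma_{k_0}$ times the constant in Proposition~\ref{prop}(c) is at most $1/2$. Then
\[
\Delta_{k+1}\le\Delta_k-\gamma_k\langle p_k,p_k+\varepsilon_k\rangle+\tfrac12\gamma_k\|p_k+\varepsilon_k\|^2
=\Delta_k-\tfrac12\gamma_k\|p_k\|^2+\tfrac12\gamma_k\|\varepsilon_k\|^2 .
\]
This proves \eqref{eq:traj} up to index $k$, with $D$ independent of $k_0$. Put $E_i=\Delta_i+D\sum_{l\ge i}\gamma_l^3$. Then
\begin{equation}\label{eq:E}
E_{i+1}\le E_i-\tfrac12\gamma_i\|p_i\|^2
\end{equation}
for $k_0\le i\le k$. By (iii), $E_{k_0}\le c_g$ for large $k_0$. Hence $x_{k+1}\in\cS_\lambda$. Under (iv$'$) the induction is complete.

\emph{Length under (iv).} Since $3\nu-1=\nu/\theta$, we have $\sum_{l\ge i}\gamma_l^3\le C\gamma_i^{1/\theta}$. Assumption (iv) and the subadditivity of $a\mapsto a^\theta$ give $\sqrt{2\sigma}E_i^\theta\le\|p_i\|+D'\gamma_i$ for a constant $D'>0$. With \eqref{eq:E},
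\[
\gamma_i\|p_i\|\le\frac{\gamma_i\|p_i\|^2}{\|p_i\|+D'\gamma_i}+D'\gamma_i^2
\le\sqrt{\frac2\sigma}\,\frac{E_i-E_{i+1}}{E_i^\theta}+D'\gamma_i^2
\le\sqrt{\frac2\sigma}\,\frac{E_i^{1-\theta}-E_{i+1}^{1-\theta}}{1-\theta}+D'\gamma_i^2 .
\]
Summing over $k_0\le i\le k$ gives
\[
\|x_{k+1}-x_{k_0}\|\le\sqrt{2/\sigma}\,\frac{c_g^{1-\theta}}{1-\theta}+(D+D')\sum_{i\ge k_0}\gamma_i^2 .
\]
Since $\nu>1/2$, the last term is at most one for large $k_0$. So $x_{k+1}\in\mathcal B$, and \eqref{eq:ind} holds at $k+1$. None of the conditions on $k_0$ depends on $k$ or $\lambda$. \qed

\subsection{Proof of Theorem~\ref{th:value}}
From here on, constants may depend on the fixed $k_0$. By \eqref{eq:R} and \eqref{eq:output}, $\hat\omega_\lambda=x_{\lfloor K/2\rfloor}+O(q^{K/2})$. These points are bounded, so
\begin{equation}\label{eq:gap}
f_K(\lambda)-f(\lambda)=\Delta_{\lfloor K/2\rfloor}+O(q^{K/2}).
\end{equation}

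Assume (iv), and let $\rho=1/(3\theta-1)\le2$. For $a\ge0$ and $w>0$ we have $a^{2\theta}\ge w^{2\theta-1}(a-w)$. Apply this with $a=\Delta_k$ and $w=k^{-\rho}$. Since $\nu+(2\theta-1)\rho=1$ and $3\nu=1+\rho$, inequality \eqref{eq:traj} gives
\[
\Delta_{k+1}\le\Delta_k-3k^{-\nu}\Delta_k^{2\theta}+D\gamma_k^3\le(1-3/k)\Delta_k+Ck^{-1-\rho}.
\]
By \eqref{eq:rec}, $\Delta_k=O(k^{-\rho})$. Now \eqref{eq:gap} proves (c). The function $f$ is continuous as a uniform limit of continuous functions, and (a) and (b) follow.

Assume (iv$'$) instead. Each $\cS_\lambda$ is compact and nonempty, so the infimum defining $f(\lambda)$ is attained. The minimizers are uniformly bounded and $\Gamma$ is closed, so $f$ is lower semicontinuous.

At $\lambda^*$, inequality \eqref{eq:E} shows that $\Delta_k$ converges and that $\sum\gamma_k\|p_k\|^2<\infty$. As $\sum\gamma_k=\infty$, a subsequence of $x_k$ converges to a zero of $p$ in $\cS_{\lambda^*}$. Hence $\Delta_k\to0$, and $f_K(\lambda^*)\to\min_\Lambda f$. For $\lambda_K\in\arg\min_\Lambda f_K$, equation \eqref{eq:gap} and $\Delta_k\ge0$ give
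\[
\min_\Lambda f\le f(\lambda_K)\le f_K(\lambda_K)+O(q^{K/2})\le f_K(\lambda^*)+O(q^{K/2}).
\]
This proves (a) and $f(\lambda_K)\to\min_\Lambda f$. Lower semicontinuity gives (b). \qed

\subsection{Proof of Theorem~\ref{th:grad}}
Here $\gamma_k=3/(\sigma k)$ and $\Delta_k=O(k^{-2})$. Apply Proposition~\ref{prop}(b) and (c) to the point $R(x_k-\tau p_k)$. This gives $0\le\Delta_k-\tau\|p_k\|^2+C\tau^2\|p_k\|^2$. With a small fixed $\tau>0$ we obtain $p_k=O(1/k)$. By \eqref{eq:traj}, $x_k$ then converges to some $x^*\in\Omega^*_\lambda$, and
\begin{equation}\label{eq:conv}
x_{k+1}-x_k=O(k^{-2}),\qquad x_k-x^*=O(1/k),\qquad g(x^*)=f,\qquad p(x^*)=0 .
\end{equation}
Write $H,B,P,v,\ell$ for $H_x,B_x,P_x,v_x,\ell_x$ at $x=x^*$, and $H_k,B_k,P_k$ for the matrices at $x_k$. The function $\ell$ is $C^3$, and $\nabla_1\ell(x^*)=\nabla_1g(x^*)+Hv=0$. Put
\[
Z=\nabla_{11}\ell(x^*,\lambda),\qquad Z'=\nabla_{12}\ell(x^*,\lambda),\qquad \hat Z=PZP .
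\]
For $x\in\Omega^*_\lambda$ in a bounded set, we have $0=\nabla_1h(x)=H(x-x^*)+O(\|x-x^*\|^2)$. Also $p(x)=P_x\nabla_1\ell(x)$, because $P_xH_x=0$. Hence
\begin{equation}\label{eq:tangent}
(I-P)(x-x^*)=O(\|x-x^*\|^2),\qquad p(x)=\hat Z(x-x^*)+O(\|x-x^*\|^2).
\end{equation}

\paragraph{Step 1: the spectrum of $\hat Z$ lies in $\{0\}\cup[\sigma,C]$.}
Let $\hat Z\xi=a\xi$ with $\|\xi\|=1$ and $a\ne0$. Then $P\xi=\xi$, so $y=R(x^*+\tau\xi)=x^*+\tau\xi+O(\tau^2)$ as $\tau\downarrow0$. We have
\[
g(y)-f=\ell(y)-\ell(x^*)=\tfrac12a\tau^2+O(\tau^3),\qquad\|p(y)\|^2=a^2\tau^2+O(\tau^3).
\]
The first identity gives $a>0$, and (iv) then gives $a\ge\sigma$.

\paragraph{Step 2: the linearized optimality conditions are solvable.}
We claim that there is a matrix $J^*$ with
\begin{equation}\label{eq:kkt}
HJ^*+B=0,\qquad P(ZJ^*+Z')=0,\qquad\|J^*\|\le C .
\end{equation}
Let $W=-H^\dagger B$. Since $PB=0$, we have $HW+B=0$. Fix $e\in\R^m$ and put $\lambda_\tau=\lambda+\tau e$. For fixed $\xi\in\ker H\cap\ker\hat Z$, define
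\[
y_\tau^\xi=R_{\lambda_\tau}\big(x^*+\tau(We+\xi)\big).
\]
The gradient $\nabla_1h(\cdot,\lambda_\tau)$ is $O(\tau^2)$ at the argument of $R_{\lambda_\tau}$. So $y^\xi_\tau=x^*+\tau(We+\xi)+O(\tau^2)$ by \eqref{eq:R}. Expand $\ell$ at $(x^*,\lambda)$, and use $\nabla_1\ell(x^*)=0$ and $\xi^\top Z\xi=0$. This gives
\[
g(y^\xi_\tau,\lambda_\tau)-g(y^0_\tau,\lambda_\tau)=\tau^2\langle\xi,(ZW+Z')e\rangle+O(\tau^3).
\]
By continuity of $f$, $y^0_\tau\in\cS_{\lambda_\tau}$ for small $\tau$. By Proposition~\ref{prop}(a), $p(y^0_\tau,\lambda_\tau)=O(\tau)$. So (iv) gives $g(y^0_\tau,\lambda_\tau)\le f(\lambda_\tau)+C\tau^2$, with $C$ independent of $\xi$.

Since $g(y^\xi_\tau,\lambda_\tau)\ge f(\lambda_\tau)$, the linear form $\xi\mapsto\langle\xi,(ZW+Z')e\rangle$ is bounded below on $\ker H\cap\ker\hat Z$. It therefore vanishes there. Thus the columns of $P(ZW+Z')$ lie in the range of $\hat Z$. The matrix $J^*=W-\hat Z^\dagger(ZW+Z')$ satisfies \eqref{eq:kkt}, where the norm bound follows from Step~1.

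\paragraph{Step 3: the offset from the solution set.}
Let $d_k=\omega_k-x_k$, which is $O(1/k)$. We claim that
\begin{equation}\label{eq:offset}
d_k=(\gamma_k/t)\,v+O(k^{-2}).
\end{equation}
Put $w_k=d_k-(\gamma_k/t)v$. Since $R(x_k+d_k)=R(x_k)$, Proposition~\ref{prop}(b) gives $P_kd_k=O(k^{-2})$. Hence $Pw_k=Pd_k=O(k^{-2})$. Next, by \eqref{eq:conv},
\[
\omega_{k+1}-\omega_k=-tHd_k-\gamma_k\nabla_1g(x^*)+O(k^{-2})=-tHw_k+O(k^{-2}).
\]
The increments of $x_k$ and $\gamma_k$ are $O(k^{-2})$, so $w_{k+1}=(I-tH)w_k+O(k^{-2})$. The first recursion in \eqref{eq:rec} gives $(I-P)w_k=O(k^{-2})$. This proves \eqref{eq:offset}.

\paragraph{Step 4: the Jacobian during averaging.}
Let $J_k=\partial\omega_k/\partial\lambda$ and $t_k=t(1-\gamma_k/s)$. For $k\ge k_0$,
\[
J_{k+1}=J_k-(t_k\nabla_{11}h+\gamma_k\nabla_{11}g)(\omega_k)\,J_k-(t_k\nabla_{12}h+\gamma_k\nabla_{12}g)(\omega_k).
\]
Expand the second derivatives of $h$ around $x_k$, using \eqref{eq:offset} and $h\in C^4$. Up to $O(k^{-2})$, the first-order terms are $\gamma_k$ times the second derivatives of $\langle v,\nabla_1h\rangle$ at $x^*$. So the two coefficients above equal
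\[
t_kH_k+\gamma_kZ+O(k^{-2})\qquad\text{and}\qquad t_kB_k+\gamma_kZ'+O(k^{-2}).
\]
Put $Y_k=J_k-J^*$ and $M_k=1+\max_{i\le k}\|Y_i\|$. Then
\[
Y_{k+1}=Y_k-t_kH_kY_k-t_k(H_kJ^*+B_k)-\gamma_kZY_k-\gamma_k(ZJ^*+Z')+O(M_k/k^2).
\]
Split $Y_k$ into $T_k=P_kY_k$ and $N_k=(I-P_k)Y_k$. By Proposition~\ref{prop}(a), \eqref{eq:conv} and \eqref{eq:kkt},
\begin{gather*}
P_kH_k=0,\qquad P_kB_k=0,\qquad P_{k+1}-P_k=O(k^{-2}),\qquad P_k-P=O(1/k),\\
H_kJ^*+B_k=O(1/k),\qquad P_k(ZJ^*+Z')=O(1/k).
\end{gather*}
Projecting the recursion therefore gives
\begin{align}
\|N_{k+1}\|&\le q\|N_k\|+CM_k/k,\label{eq:N}\\
T_{k+1}&=(I-\gamma_k\hat Z)T_k+O\big(\|N_k\|/k+M_k/k^2\big).\label{eq:T}
\end{align}
Since $M_k$ is nondecreasing, \eqref{eq:N} yields $\|N_k\|\le CM_k/k$. Let $k_1\ge k_0$ satisfy $\gamma_{k_1}\|\hat Z\|\le1$ for all $\lambda$. By Step~1 and \eqref{eq:T}, $\|T_{k+1}\|\le\|T_k\|+CM_k/k^2$ for $k\ge k_1$. Summing gives
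\[
M_k\le M_{k_1}+CM_k/k_1\qquad(k\ge k_1),
\]
with $C$ independent of $k_1$. Fix $k_1\ge2C$. Then $M_k\le2M_{k_1}$. This bound is uniform in $\lambda$, because it involves only $k_1$ steps along a bounded trajectory.

It follows that $N_k=O(1/k)$. Multiply \eqref{eq:T} by $\hat Z$ and use Step~1 with $\sigma\gamma_k=3/k$:
\[
\|\hat ZT_{k+1}\|\le(1-3/k)\|\hat ZT_k\|+Ck^{-2}\qquad(k\ge k_1).
\]
By \eqref{eq:rec}, $\hat ZT_k=O(1/k)$. Finally, $Y_k=PT_k+O(1/k)$, and $P(ZJ_k+Z')=PZY_k$ by \eqref{eq:kkt}. We have shown that
\begin{equation}\label{eq:J}
J_k=O(1),\qquad H_kJ_k+B_k=O(1/k),\qquad P(ZJ_k+Z')=O(1/k).
\end{equation}

\paragraph{Step 5: the last half of the iteration.}
Let $k=\lfloor K/2\rfloor$. Let $X_i$ be the total derivative of $G^i\omega_k$ with respect to $\lambda$, so that $X_0=J_k$. Put
\[
\bar X=J_k-H_k^\dagger(H_kJ_k+B_k),\qquad V_i=X_i-\bar X .
\]
Then $H_k\bar X+B_k=0$, and $V_0=O(1/k)$ by \eqref{eq:J}. Since $\|G^i\omega_k-x_k\|\le Cq^i/k$, differentiating one step of $G$ gives
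\[
V_{i+1}=(I-tH_k)V_i+O\big(q^i(1+\|V_i\|)/k\big).
\]
Thus $1+\|V_{i+1}\|\le(1+Cq^i/k)(1+\|V_i\|)$, and $V_i=O(1/k)$ uniformly in $i$. Moreover $\|H_kV_{i+1}\|\le q^2\|H_kV_i\|+Cq^i$, so $H_kV_i=O(q^i)$. The Jacobian $X=X_{K-k}$ of the output $\hat\omega_\lambda$ therefore satisfies
\begin{equation}\label{eq:X}
X=O(1),\qquad H_kX+B_k=O(q^{K/2}),\qquad P(ZX+Z')=O(1/k).
\end{equation}

\paragraph{Step 6: the hyper-gradient.}
We use the chain rule, then add the negligible term $(H_kX+B_k)^\top v$, and then expand $\ell$ at $x^*$:
\begin{align*}
\nabla f_K(\lambda)&=X^\top\nabla_1g(x_k)+\nabla_2g(x_k)+O(q^{K/2})\\
&=X^\top\nabla_1\ell(x_k)+\nabla_2\ell(x_k)+O(q^{K/2})\\
&=F(x^*,\lambda)+(ZX+Z')^\top(x_k-x^*)+O(k^{-2}).
\end{align*}
By \eqref{eq:tangent}, the middle term is $[P(ZX+Z')]^\top(x_k-x^*)+O(k^{-2})$. This is $O(k^{-2})$ by \eqref{eq:conv} and \eqref{eq:X}.

Hence $\nabla f_K(\lambda)=F(x^*(\lambda),\lambda)+O(K^{-2})$ uniformly on the open set $U$, and $x^*(\lambda)$ does not depend on $K$. Each $f_K$ is $C^1$ and $f_K\to f$. So $f$ is $C^1$, with gradient \eqref{eq:formula}. \qed

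\subsection{Proof of Corollary~\ref{cor}}
(a) We first prove an upper quadratic bound on $f$; compare \cite{so}. For nearby $\lambda,\lambda'\in\Lambda$, let $y=R_{\lambda'}(x^*(\lambda))$. By \eqref{eq:R}, $\|y-x^*(\lambda)\|\le C\|\lambda'-\lambda\|$. Since $f(\lambda')\le g(y,\lambda')$ and $p(x^*)=0$, Proposition~\ref{prop}(c) gives
\[
f(\lambda')\le f(\lambda)+\langle\nabla f(\lambda),\lambda'-\lambda\rangle+\tfrac12L_f\|\lambda'-\lambda\|^2
\]
for some $L_f$. As $f$ and $\nabla f$ are bounded on $\Lambda$, this holds for all pairs in $\Lambda$ after increasing $L_f$.

Let $\eta\le1/L_f$, $\delta=\sup_U\|\nabla f_K-\nabla f\|$ and $d_i=\lambda_{i+1}-\lambda_i$. The projection gives $\langle\nabla f_K(\lambda_i),d_i\rangle\le-\|d_i\|^2/\eta$. Therefore
\[
f(\lambda_{i+1})\le f(\lambda_i)-\frac{\|d_i\|^2}{2\eta}+\delta\|d_i\|\le f(\lambda_i)-\frac{\|d_i\|^2}{4\eta}+\eta\delta^2 .
\]
Summing gives $\min_{i<T}\|d_i\|/\eta\le CT^{-1/2}+2\delta$. The quantity in (a) is at most $\|d_i\|/\eta+\delta$, because $\Pi_\Lambda$ is nonexpansive. Theorem~\ref{th:grad} gives $\delta\le CK^{-2}$.

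(b) Let $\lambda_K$ minimize $f_K$ on $\Lambda$, and let $\lambda^*$ be a nearest minimizer of $f$. Then
\[
c\|\lambda_K-\lambda^*\|^2\le f(\lambda_K)-f(\lambda^*)\le(f-f_K)(\lambda_K)-(f-f_K)(\lambda^*)\le\delta\|\lambda_K-\lambda^*\| .
\]
Hence $\|\lambda_K-\lambda^*\|\le\delta/c=O(K^{-2})$. \qed

\end{document}
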